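\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\fl{\mathrm{fl}}
\def\vd{\mathbf{d}}
\def\vr{\mathbf{r}}
\def\br{\bar{\mathbf{r}}}
\def\vg{\mathbf{g}}
\def\vh{\mathbf{h}}
\def\vv{\mathbf{v}}
\def\vw{\mathbf{w}}
\def\vy{\mathbf{y}}
\def\vI{\mathbf{I}}
\def\vP{\mathbf{P}}
\def\vT{\mathbf{T}}
\def\one{\mathbf{1}}
\def\vD{\bm{\Delta}}
\def\vde{\bm{\delta}}
\def\la{\langle}
\def\ra{\rangle}
\def\ts{\tau_\star}
\def\vt{\vartheta}

\begin{document}
\title{Sharp Rounding Error Analysis of the\\ Self Projected Matching Pursuit Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case accuracy of the projection step of Self Projected Matching Pursuit is determined up to absolute constants. For signals of length $N$ and unit roundoff $u$, the known bound $(N+3)ju$ on the relative rounding error after $j$ iterations is reduced to the order $(j+N\sqrt j)u$. The smallest tolerance which guarantees termination is identified, and the distance from the output to the exact result is bounded independently of $j$. Examples in binary floating point arithmetic show that all three estimates are sharp. With one additional vector of storage the error becomes linear in the condition number, however large that number is.
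\end{abstract}

\section{Introduction}
A signal has a sparse representation if it is well approximated by a few elements, called atoms, of a redundant dictionary. Greedy strategies choose these atoms one at a time. Matching Pursuit (MP) \cite{MZ93} subtracts from the residual its component along the best correlated atom. Orthogonal Matching Pursuit \cite{PRK93} removes the whole component in the span of the chosen atoms, and its usual implementations store a matrix factorization for this purpose. Self Projected Matching Pursuit (SPMP) \cite{RNB13} avoids that storage by running MP on the chosen atoms until all their inner products with the residual fall below a tolerance.

This inner iteration, the self projection, was analyzed by Rebollo-Neira, Rozlo\v zn\'ik and Sasmal \cite{RRS}. Let $\lambda$ be the least eigenvalue of the Gram matrix of $k$ atoms in $\R^N$, and let $\kappa=\sqrt{k/\lambda}$ be their scaled condition number. They proved that in exact arithmetic the squared error decays at least as $(1-\kappa^{-2})^j$. Their Theorem~1 states that, to first order in the unit roundoff $u$, rounding changes the $j$-th residual by at most
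\begin{equation}\label{old}
(N+3)\,j\,u\,\|\vr^0\|,
\end{equation}
where $\vr^0$ is the initial residual. The comparison is made with the exact iteration that uses the computed indices. That iteration need not be greedy, so the two results do not show that the computed iteration stops, or that it approaches the projection.

The self projection is also a Gauss--Southwell method for least squares, and a greedy Kaczmarz method for a homogeneous system. Bollen \cite{Bol84} studied rounding errors in descent methods for positive definite systems, and Nutini et al.\ \cite{Nut16} studied greedy Kaczmarz methods with inexact selection. Higham and Knight \cite{HK93} bounded the errors of stationary iterations for singular systems, where null space components are not damped. The closest recent work is that of Derezi\'nski, Epperly, Needell and Xue \cite{DENX} on the randomized Kaczmarz method for invertible systems. Assuming $\kappa^2u\ll1$, they bound the expected limiting error by $C(N)\kappa^2u$, with an unspecified polynomial $C$, and exhibit the instability by experiments. Under the same assumption they show that iterative refinement reduces the error to $C(N)\kappa u$.

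The contributions of this paper are the following. Errors and tolerances are relative to $\|\vr^0\|$, and no higher order terms are neglected.
\begin{itemize}
\item The bound \eqref{old} is replaced by one of order $(j+N\sqrt j)u$. This gains a factor of order $\min\{N,\sqrt j\}$, and is shown to be optimal.
\item The smallest tolerance which guarantees termination is shown to be of order $Nu+\min\{\kappa u,\sqrt u\}$.
\item When $\kappa^2u$ and $N\kappa u$ are small, the best accuracy that any tolerance guarantees is shown to be of order
\begin{equation}\label{best}
N\kappa u+\kappa^2u\,\ln\frac1{\kappa^2u}.
\end{equation}
Thus the signal length does not multiply $\kappa^2u$, and neither the square nor the logarithm can be removed.
\end{itemize}
In addition, a compensated update is shown to reach an error of order $N\kappa u$ with no restriction on $\kappa$.

Sec.~\ref{sec:upper} describes the rounded iteration and proves the upper bounds. Sec.~\ref{sec:lower} constructs the examples which attain them. Sec.~\ref{sec:comp} treats the compensated version, and Sec.~\ref{sec:con} concludes.

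\section{SPMP in finite precision}\label{sec:upper}
Vectors and matrices are written in boldface, $g(i)$ is the $i$-th entry of $\vg$, and $\one_n$ is the vector of $n$ ones. The inner product $\la\cdot,\cdot\ra$ and the norm $\|\cdot\|$ are Euclidean. We denote by $\F$ the binary floating point numbers with unit roundoff $u$, disregarding underflow and overflow. The elements of $\F$ in $[2^e,2^{e+1}]$ are the multiples of $2^{e+1}u$. Rounding to nearest, with ties to even, is denoted by $\fl$, so that $|\fl(x)-x|\le u|x|$. We assume throughout that
$$\nu:=(N+11)u\le 1/32 .$$

The selected atoms $\vd_1,\dots,\vd_k\in\R^N$, $k\ge2$, are linearly independent unit vectors, stored as $\bar\vd_i=\fl(\vd_i)$. Let $\vP$ be the orthogonal projector onto their span. Let $\lambda>0$ be any lower bound for the eigenvalues of their Gram matrix, so that $\lambda\le1$, and put
$$\kappa=\sqrt{k/\lambda},\qquad \vt=\kappa^2u .$$
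As in \cite{RRS}, the inequality $\sum_i\la\vd_i,\vg\ra^2\ge\lambda\|\vP\vg\|^2$ gives
\begin{equation}\label{width}
\|\vP\vg\|\le\kappa\max_i|\la\vd_i,\vg\ra|,\qquad \vg\in\R^N .
\end{equation}

\subsection{Rounded self projections}
An \emph{input} consists of such atoms and a nonzero residual $\vr^0\in\F^N$. The task is to compute $\vr^\star=(\vI-\vP)\vr^0$. Given a tolerance $\epsilon=\tau\|\vr^0\|>0$, set $\br^0=\vr^0$ and repeat the following steps for $j=1,2,\dots$
\begin{itemize}
\item[(a)] Evaluate in floating point the inner products $a_{j,i}$ of $\bar\vd_i$ and $\br^{j-1}$. Let $l_j$ be any index maximizing $|a_{j,i}|$, and put $a_j=a_{j,l_j}$. If $|a_j|<\epsilon$, stop and return $\br^{j-1}$.
\item[(b)] Update $\br^j=\fl\big(\br^{j-1}-\fl(a_j\bar\vd_{l_j})\big)$.
\end{itemize}
We write $J$ for the total number of updates, and
$$x_j=\|\vP\br^j\|,\qquad \xi_j=a_j-\la\vd_{l_j},\br^{j-1}\ra .$$

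\begin{lemma}\label{lem:model}
With $\eta=(N+3)u$ and $\mu=u$,
\begin{gather}
|a_{j,i}-\la\vd_i,\br^{j-1}\ra|\le\eta\|\br^{j-1}\|,\label{m1}\\
\br^j=\br^{j-1}-a_j\vd_{l_j}+\vde_j,\qquad
\|\vde_j\|\le\mu\|\br^{j-1}\|+4u|a_j|.\label{m2}
\end{gather}
In \eqref{m1}, $N$ may be replaced by the number of nonzero entries of $\vd_i$.
\end{lemma}
\begin{proof}
For any order of summation, the computed inner product of $\vg,\vh\in\F^N$ has error at most $Nu\sum_i|g(i)h(i)|$ \cite{JR13}, and zero terms cause no error. Since $\|\bar\vd_i-\vd_i\|\le u$, the left side of \eqref{m1} is at most $(N+1+Nu)u\|\br^{j-1}\|$. In (b), each entry of $\br^{j-1}$ goes through one rounding and each entry of $a_j\vd_{l_j}$ through three. As $(1+u)^3-1\le4u$, this gives \eqref{m2}.
\end{proof}

The results of this section use the arithmetic only through \eqref{m1} and \eqref{m2}. We keep $\mu\le u$ as a parameter, because Sec.~\ref{sec:comp} needs $\mu=u^2$.

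\begin{lemma}\label{lem:step}
If $\|\br^{j-1}\|\le R$ and $H=\nu R$, then
\begin{equation}\label{s1}
x_{j-1}\le\kappa(|a_j|+H),
\end{equation}
and, if the $j$-th update is made,
\begin{equation}\label{s2}
x_j\le\big(x_{j-1}^2-a_j^2+2H|a_j|\big)^{1/2}+\mu R .
\end{equation}
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{width} and \eqref{m1}. For the second, let $\vw=\vP\br^{j-1}-a_j\vd_{l_j}$. Then $\|\vw\|^2=x_{j-1}^2-a_j^2+2a_j\xi_j$, and both $\|\vw\|$ and $|a_j|$ are at most $(1+\eta)R$. Hence
$$(\|\vw\|+4u|a_j|)^2\le\|\vw\|^2+16uR|a_j|\le x_{j-1}^2-a_j^2+2(\eta+8u)R|a_j| .$$
Finally, $\eta+8u=\nu$, and $x_j\le\|\vw\|+4u|a_j|+\mu R$ by \eqref{m2}.
\end{proof}

\subsection{Convergence rate of the rounded steps}
We first show that the rate found in \cite{RRS} for exact arithmetic persists down to a level set by rounding.

\begin{proposition}\label{prop}
If $\|\br^i\|\le R$ for all $i<j$, then
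\begin{equation}\label{rate}
x_j\le\Big(1-\frac\lambda k\Big)^{j/2}x_0+(5\nu\kappa+2\mu\kappa^2)R .
\end{equation}
\end{proposition}
\begin{proof}
Let $F$ be the last term of \eqref{rate}, $H=\nu R$, $x=x_{j-1}$ and $q=(1-\kappa^{-2})^{1/2}>2/3$. The radicand in \eqref{s2} equals $x^2+H^2-(|a_j|-H)^2$. If $x<2H\kappa$, then $x_j\le x+H+\mu R\le F$. Otherwise \eqref{s1} gives $|a_j|-H\ge x/\kappa-2H\ge0$, so the radicand is at most $q^2x^2+4Hx/\kappa$. Using $1-q=\kappa^{-2}/(1+q)$ we obtain
$$x_j\le qx+\frac{2H}{q\kappa}+\mu R\le qx+(1-q)F .$$
In both cases $x_j-F\le q\max\{x_{j-1}-F,0\}$, and \eqref{rate} follows by induction.
\end{proof}

\subsection{On the accumulation of rounding errors}
Let $\vT_i=\vI-\vd_{l_i}\vd_{l_i}^\top$ and $\vy^j=\vT_j\cdots\vT_1\vr^0$. The quantity bounded by \eqref{old} is the norm of
$$\vD^j=\br^j-\vy^j .$$
The factor $N$ in \eqref{old} comes from the inner products. The error of an inner product moves the residual along the current atom, which is the direction that $\vT_i$ has just removed from all earlier errors. These contributions therefore add in squares.

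\begin{theorem}\label{th:acc}
Let $\theta_j=\mu j+\nu\sqrt j$, so that for steps (a) and (b)
$$\theta_j=\big(j+(N+11)\sqrt j\,\big)u .$$
If $\theta_j<1$, then
$$\|\vD^j\|\le\frac{\theta_j}{1-\theta_j}\|\vr^0\|
\qquad\text{and}\qquad
\|\br^j\|\le\frac{\|\vr^0\|}{1-\theta_j}.$$
This holds for any rule of selecting the indices.
\end{theorem}
\begin{proof}
By \eqref{m2}, $\vD^i=\vT_i\vD^{i-1}-\xi_i\vd_{l_i}+\vde_i$, with $\vD^0=\mathbf 0$. We append to each vector the coefficients removed from it, a device familiar from the analysis of modified Gram--Schmidt \cite{BP92}. Thus let
$$\mathbf E_i=\big(\vD^i,\la\vd_{l_1},\vD^0\ra,\dots,\la\vd_{l_i},\vD^{i-1}\ra\big)\in\R^{N+i},$$
and form $\mathbf Y_i$ and $\mathbf Z_i$ in the same way from the sequences $\vy^i$ and $\br^i$. Then $\mathbf Z_i=\mathbf Y_i+\mathbf E_i$. Since $\|\vT_i\vg\|^2+\la\vd_{l_i},\vg\ra^2=\|\vg\|^2$ and $\vT_i\vg\perp\vd_{l_i}$ for every $\vg$, we have $\|\mathbf Y_i\|=\|\vr^0\|$ and
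$$\|\mathbf E_i\|\le\big(\|\mathbf E_{i-1}\|^2+\xi_i^2\big)^{1/2}+\|\vde_i\| .$$
For $s,t\ge0$ one has $((s+t)^2+\xi^2)^{1/2}\le(s^2+\xi^2)^{1/2}+t$. Induction then gives
\begin{equation}\label{pyth}
\|\mathbf E_i\|\le\Big(\sum_{n\le i}\xi_n^2\Big)^{1/2}+\sum_{n\le i}\|\vde_n\| .
\end{equation}
Let $Z=\max_{0\le i\le j}\|\mathbf Z_i\|$. Then $|\xi_n|\le\eta Z$. The Cauchy--Schwarz inequality for the last $j$ entries of $\mathbf Z_j$, together with $\eta\sqrt j<1$, yields
$$\sum_{n\le j}|a_n|\le\sqrt j\,Z+j\eta Z\le2\sqrt j\,Z .$$
By \eqref{m2} and \eqref{pyth}, $\|\mathbf E_i\|\le(\eta\sqrt j+\mu j+8u\sqrt j)Z=\theta_jZ$ for all $i\le j$. Hence $Z\le\|\vr^0\|+\theta_jZ$, and both claims follow.
\end{proof}

\noindent{\bf Remark 1:} In \cite{RRS} the atoms are stored exactly and terms of order $u^2$ are dropped. Under those conventions $|\xi_n|\le Nu\|\vr^0\|$ and $\|\vde_n\|\le u(\|\vr^0\|+|a_n|)$. Then \eqref{pyth} gives $(j+(N+1)\sqrt j)u\|\vr^0\|$, which is smaller than \eqref{old} for all $N,j\ge1$.

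\subsection{On termination and final accuracy}
Proposition~\ref{prop} controls only the part of the error which lies in the span of the atoms. The remaining part is never corrected, so the iteration must be stopped in time. Define
$$\ts=\max\big\{\nu,\ \min\{\mu\kappa,\sqrt\mu\}\big\},\qquad
J_\star=3\kappa^2\ln\Big(1+\frac1{\kappa^2\tau^2}\Big).$$

\begin{theorem}\label{th:stop}
If $\tau\ge32\ts$, the iteration stops after $J\le J_\star$ updates, and
\begin{equation}\label{final}
\|\br^J-\vr^\star\|\le(1.1\,\kappa\tau+2\mu J_\star)\|\vr^0\| .
\end{equation}
Moreover, for all $j\le J$,
\begin{equation}\label{drift}
x_j\le x_0,\qquad \|(\vI-\vP)(\br^j-\vr^0)\|\le(2\mu j+12u\kappa)\|\vr^0\| .
\end{equation}
\end{theorem}
\begin{proof}
The relations \eqref{m1} and \eqref{m2} are homogeneous, so we may take $\|\vr^0\|=1$. From $\ln(1+t^2)\le\min\{t^2,t\}$ we get
\begin{equation}\label{Jb}
J_\star\le3\min\{\tau^{-2},\kappa/\tau\}.
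\end{equation}
Hence $\theta_j\le(3+\sqrt3)/32<1/2$ for $j\le J_\star$, and $\|\br^j\|\le2$ for such $j$ by Theorem~\ref{th:acc}.

We prove by induction that every update satisfies
\begin{equation}\label{dec}
x_{j-1}^2-x_j^2\ \ge\ 0.73\,a_j^2\ \ge\ \frac{x_{j-1}^2+\kappa^2\tau^2}{3\kappa^2}.
\end{equation}
If this holds for the first $i$ updates, then $x_i\le x_0\le1$ and
$$\kappa^2\tau^2\le x_i^2+\kappa^2\tau^2\le e^{-i/(3\kappa^2)}(1+\kappa^2\tau^2),$$
so that $i\le J_\star$. Taking $i=j-1$, we may apply Lemma~\ref{lem:step} to the $j$-th update with $R=2$. As $|a_j|\ge\tau$, we have $H=2\nu\le|a_j|/16$. Therefore
$$x_{j-1}\le\tfrac{17}{16}\kappa|a_j|,\qquad
x_j^2\le x_{j-1}^2-\tfrac78a_j^2+4\mu x_{j-1}+4\mu^2 .$$
If $\tau\ge32\mu\kappa$, the first of these inequalities gives $4\mu x_{j-1}\le\frac{17}{128}a_j^2$. Otherwise $\tau\ge32\sqrt\mu$, and the same bound follows from $x_{j-1}\le1$. Since also $4\mu^2\le a_j^2/256$, the left inequality of \eqref{dec} holds. The right one follows from $x_{j-1}^2/\kappa^2+\tau^2\le2.13\,a_j^2$. This completes the induction and shows that $J\le J_\star$.

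Next, \eqref{dec} gives
$$0.73\,a_j^2\le2x_{j-1}(x_{j-1}-x_j)\le\tfrac{17}8\kappa|a_j|(x_{j-1}-x_j).$$
Dividing by $|a_j|$ and summing, as in the standard length estimate for descent methods, we find $\sum_{j\le J}|a_j|\le3\kappa$. Since $(\vI-\vP)(\br^j-\vr^0)=\sum_{i\le j}(\vI-\vP)\vde_i$, this proves \eqref{drift}. At termination \eqref{s1} gives $x_J\le\frac{17}{16}\kappa\tau$. Adding \eqref{drift} and using $12u\le\nu\le\tau/32$ yields \eqref{final}.
\end{proof}

Let $\mu=u$, $\tau\ge32\ts$ and $\vt\le1/2$. Then $\kappa\tau\ge32\vt$, and the theorem gives
\begin{equation}\label{simple}
J\le6\kappa^2\ln\frac1\vt,\qquad
\|\br^J-\vr^\star\|\le\Big(1.1\,\kappa\tau+12\,\vt\ln\frac1\vt\Big)\|\vr^0\| .
\end{equation}
For $\tau=32\ts$ the relative error is at most a constant multiple of \eqref{best}.

\medskip
\noindent{\bf Remark 2:} The tolerance $\tau=32\max\{\nu,\sqrt u\}$ guarantees termination for every set of atoms, and can be chosen without knowing $\lambda$.

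\section{Sharpness of the bounds}\label{sec:lower}
In this section $\mu=u$, and inner products are accumulated from left to right, with every product and sum rounded. The examples are actual runs of steps (a) and (b), and are valid however ties in (a) are broken. Vectors with fewer than $N$ entries are padded with zeros.

\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ such that the following hold.
\begin{itemize}
\item[(i)] If $N\ge5$, $j\ge2$ and $\theta_j\le1$, there are an input with two atoms and a tolerance for which $J\ge j$ and $\|\vD^j\|\ge c\,\theta_j\|\vr^0\|$.
\end{itemize}
Let now $k$ be even, $N\ge2k+32$ and $0<\lambda\le1/32$.
\begin{itemize}
\item[(ii)] If $\tau\le\ts/48$, there is an input on which the iteration never stops.
\item[(iii)] If $\tau\ge\ts/48$ and $\vt\le c$, there is an input on which it stops with
$$\|\br^J-\vr^\star\|\ge c\Big(\min\{1,\kappa\tau\}+\vt\ln\frac1\vt\Big)\|\vr^0\| .$$
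\end{itemize}
\end{theorem}

Part (i) matches Theorem~\ref{th:acc}, and part (ii) matches the hypothesis of Theorem~\ref{th:stop}. When $\vt\le c$ and $\nu\kappa\le1$, parts (ii) and (iii) show that no tolerance guarantees an output with error of smaller order than \eqref{best}. The three parts are proved in the next three subsections.

\subsection{Example I: growth of the error}
If two atoms $\vd_+,\vd_-$ are selected alternately, then $\vP\vy^j$ is obtained by alternating projections onto two lines in a plane. Hence
\begin{equation}\label{alt}
\|\vD^j\|\ge x_j-\|\vP\vy^j\|\ge x_j-|\la\vd_+,\vd_-\ra|^{j-1}x_0 .
\end{equation}

\emph{The term $ju$.} Let $s>0$ satisfy $2s^2=u-6u^2$, and let $\vd_\pm=(\pm\sqrt{1-s^2},s)$. These atoms are stored as $(\pm1,\bar s)$. Put $b=\fl(\bar s(1+2u))$, $\vr^0=(b,1+2u)$ and $\epsilon=b$. The computed inner products are $2b$ and $0$. The update changes the first entry to $-b$. It leaves the second unchanged, because
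$$\fl(2b\bar s)\le2s^2(1+u)^4(1+2u)<u .$$
By symmetry the atoms alternate and $\br^j=((-1)^jb,1+2u)$. Thus \eqref{alt} gives
\begin{equation}\label{lin}
\|\vD^j\|\ge\big(1-(1-u+6u^2)^{j-1}\big)\|\vr^0\| .
\end{equation}
For $2\le j\le1/u$ this is at least a constant multiple of $ju\|\vr^0\|$.

\emph{The term $N\sqrt j\,u$.} Let $n=N-4$ and $s=\epsilon=u^2$. Let $t$ be the power of two with $1/(128j)<nt^2\le1/(32j)$, and define $\gamma>0$ by $\gamma^2=\frac12-nt^2-s^2\in[\frac{15}{32},\frac12]$. Consider the atoms and residuals
$$\vd_\pm=\big(\pm\tfrac12,\ t\one_n,\ \mp\tfrac12,\ \pm\gamma,\ s\big),\qquad
\big(\tfrac32,\ \tfrac u{4t}\one_n,\ \tfrac32,\ y,\ 1\big),$$
where $\beta:=\gamma|y|/s\in[\frac18,\frac12]$. Start from $y=s/2$. Then $\|\vr^0\|^2\le6+8n^2u^2j<16$.

In either inner product the first term is $\pm3/4$. The next $n$ terms equal $u/4$ and are lost in rounding, and the following one cancels the first. So the atom with the sign of $y$ is selected, with a coefficient in $[s,2s]$ which equals $(1+\beta)s$ up to three roundings. The update reverses the sign of $y$. It replaces $\beta$ by $\gamma^2-(1-\gamma^2)\beta\in[\frac{13}{64},\frac7{16}]$, with an error of at most $5u$. Every other entry is perturbed by less than half the distance to its neighbours in $\F$ and does not change; for the middle block this uses $2st<u^2/(8t)$. Thus the residual keeps its form and the atoms alternate.

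The vectors $\vv=(\vd_++\vd_-)/2$ and $(\vd_+-\vd_-)/2$ form an orthogonal basis of the span, and $1/(128j)<\|\vv\|^2\le1/(16j)$. The component of each residual along $\vv$ has length
$$X=\frac{nu/4+s}{\|\vv\|}\ge nu\sqrt j,$$
and its component along the other basis vector has length at most $s$. Since $|\la\vd_+,\vd_-\ra|=1-2\|\vv\|^2$, \eqref{alt} gives
$$\|\vD^j\|\ge X-e^{-1/128}(X+s)\ge(N-4)u\sqrt j/200 .$$
The worse of the two inputs proves (i).\qed

\medskip
\noindent{\bf Remark 3:} For $N^2\ll j\ll1/u$, Theorem~\ref{th:acc} and \eqref{lin} determine the constant as well. The worst value of $\|\vD^j\|/\|\vr^0\|$ is then $(1+o(1))ju$.

\subsection{Example II: failure to stop}
\emph{Tolerances below $\nu/48$.} Let $n$ be the largest number of the form $2\cdot4^m$ not exceeding $N-k-1$. Then $n\ge32$ and $n>(N+11)/8$. Put $t=(2n)^{-1/2}$ and $A=nu/2$, which are powers of two, and
$$\vd_1=\big(\tfrac12,\ t\one_n,\ -\tfrac12\big),\qquad
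\vr_\pm=\big(\tfrac32,\ \tfrac u{2t}\one_{3n/4},\ \mathbf 0_{n/4},\ \tfrac32+\tfrac32A\big)\pm\tfrac A2\vd_1 .$$
All entries belong to $\F$. Let the other atoms be coordinate vectors in $k-1$ further positions. The atoms are then orthonormal, and only $\vd_1$ has a nonzero inner product with $\vr_\pm$.

The first term of that inner product is $\frac34\pm\frac A8$. The next $3n/4$ terms equal $\frac u2\pm\frac u8$, so each raises the partial sum by $u$ for $\vr_+$ and by $0$ for $\vr_-$. The next $n/4$ terms equal $\pm\frac u8$ and are lost. The last term is $-\frac34-\frac{3A}4\pm\frac A8$. The computed result is therefore $\pm A$, and the update maps $\vr_\pm$ exactly to $\vr_\mp$. Since $\|\vr_+\|\le3$ and $A>\nu/16$, the iteration started at $\vr_+$ never stops if $\tau\le\nu/48$.

\emph{Tolerances below $\min\{\kappa u,\sqrt u\}/48$.} For every even $k$ there is a $4$-regular bipartite multigraph on $k$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt3$ \cite[Theorem 1.1]{MSS}. Let $\mathbf b_i\in\R^{2k}$ be the indicator vector of the edges at vertex $i$, taken with sign $+$ for one class of vertices and $-$ for the other. Let $s$ be the least power of two with $s\ge\max\{1/\kappa,\sqrt u\}$, so that $s\le1/8$. Put
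$$\gamma=\sqrt{1-2s^2},\qquad A=\frac u{8s},\qquad \vd_i=\big(\tfrac\gamma2\mathbf b_i,\ s,\ -s\big).$$
The Gram matrix is $\gamma^2/4$ times the graph Laplacian, plus $2s^2\one_k\one_k^\top$. One of its eigenvalues is $2ks^2\ge\lambda$, and the others are at least $\gamma^2(1-\sqrt3/2)>\lambda$.

Consider residuals in $\F^{2k+2}$ of the form
$$\big(\vg,\ \tfrac32,\ \tfrac32-\tfrac A{2s}\big),\qquad |g(e)|=\fl(\gamma)A/4\ \text{ for every edge }e .$$
Such a residual orients each edge $e$ towards the endpoint $i$ with $b_i(e)g(e)>0$. Let $n_i\in\{0,\pm2,\pm4\}$ be the indegree of $i$ minus its outdegree. In the inner product with $\bar\vd_i$, the computed sum of the four edge terms differs from $n_iA/8$ by at most
$$s^2A+\big((1+u)^6-1\big)A/2\le5s^2A<us .$$
The number $\frac32s+n_iA/8$ is a multiple of $2us$ in $(s,2s)$, so adding the next term $\frac32s$ rounds to exactly this number. The last term then gives the result $(4+n_i)A/8$.

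Suppose the orientation is acyclic. It then has a sink, so a sink is selected, with coefficient $A$. The update reverses its four edges without error. The last two entries are perturbed by $u/8$ and do not change. Turning a sink into a source keeps the orientation acyclic; this is the edge reversal process of \cite{BG89}. Starting with all edges directed towards one class, we thus have $a_j=A$ for all $j$. Since $\|\vr^0\|\le3$ and $A>\min\{\kappa u,\sqrt u\}/16$, the iteration never stops if $\tau\le\min\{\kappa u,\sqrt u\}/48$. This proves (ii).\qed

\medskip
\noindent{\bf Remark 4:} In the last example the span contains $\sum_i\vd_i=k(\mathbf 0,s,-s)$. Hence $x_j\ge A/(2\sqrt2s)\ge\min\{\kappa^2u,1\}/91$ for all $j$. In the second input of Example~I one can take $\kappa=1/\|\vv\|$, and $x_j\ge(N-4)\kappa u/4$ at every iteration. Both rounding terms in \eqref{rate} are therefore necessary.

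\subsection{Example III: the final error}
Let $\sigma=\sqrt\lambda$, let $\mathbf e_i$ be the coordinate vectors of $\R^k$, and put
$$\vd_i=(\sigma\mathbf e_i,\ \vw),\qquad
\vw=\big(\gamma,\ \tfrac14,\ \tfrac14,\ \tfrac12,\ -\tfrac12,\ \tfrac u4\big),$$
with $\gamma>0$ chosen so that $\|\vw\|^2=1-\lambda$. The Gram matrix is $\lambda\vI+(1-\lambda)\one_k\one_k^\top$, whose least eigenvalue is $\lambda$. Let $z$ be the power of two with $2^{-8}<z\sqrt k\le2^{-7}$, and let
$$\vr^0=\big(z\one_{k/2},\ -z\one_{k/2},\ 0,\ 0,\ \tfrac3{16},\ \tfrac32,\ \tfrac{51}{32},\ 1\big).$$

\begin{lemma}\label{lem:log}
If $\vt$ is below a suitable absolute constant and $96\ts\le\epsilon\le2^{-9}\sqrt u$, the iteration stops on this input, and
$$J\ge\frac{\kappa^2}{14}\ln\frac1\vt,\qquad \|\br^J-\vr^\star\|\ge\frac{Ju}{16\sqrt2}.$$
\end{lemma}
\begin{proof}
Write $\vh\in\R^6$ for the entries $k+1,\dots,k+6$ of the current residual. Initially $\la\vw,\vh\ra=u/4$, so $x_0\le2^{-7}+u$. As $\|\vr^0\|<5/2$, Theorem~\ref{th:stop} applies. By \eqref{drift} and \eqref{simple},
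\begin{equation}\label{D}
\|(\vI-\vP)(\br^j-\vr^0)\|\le D:=72\,\vt\ln(1/\vt),\qquad j\le J .
\end{equation}
Note that $u\le\vt$. For small $\vt$ we get $\|\br^j-\vr^0\|\le2x_0+D\le1/32$ and $\|\br^j\|\le3$. Each atom has seven nonzero entries. By Lemma~\ref{lem:model}, every inner product has error at most $30u$, and hence $|a_j|\le x_0+30u\le1/32$ and $\|\vde_j\|\le4u$.

\emph{Each update commits the same error.} The entry $h(6)=1$ never changes, because $|a_j|u/4<u/2$. In an inner product, the partial sum ending with $h(4)/2$ lies in $(\frac12,1)$, and so does $h(5)/2$. Both are multiples of $u$, and their difference is computed exactly. Adding the last term gives a multiple of $u/4$ of modulus below $1/4$, so this addition is exact too. Hence
$$a_j\in u\Z+\tfrac u4,\qquad \tfrac14a_j\in\tfrac u4\Z+\tfrac u{16}.$$
By induction $h(2)-a_j/4$ is a multiple of $u/16$ of modulus below $1/16$, so it is computed exactly. On the other hand, $h(3)$ and $h(3)-a_j/4$ lie in $(\frac18,\frac14)$, where the spacing of $\F$ is $u/4$. The latter is therefore rounded up by $u/16$. So $h(3)-h(2)$ grows by $u/16$ at each update. This functional vanishes on the atoms, and thus takes the same value at $\vr^0$ and $\vr^\star$. The second claim follows.

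\emph{The number of updates.} For the residual $\br^j$ put $\zeta_i=\sigma\bar r^j(i)$, $i\le k$, and $m=\la\vw,\vh\ra$, so that $\la\vd_i,\br^j\ra=\zeta_i+m$. Let
$$U=\max_i\zeta_i,\qquad L=-\min_i\zeta_i,\qquad S=\frac1k\sum_i|\zeta_i| .$$
The following statements hold for $j=0$:
\begin{equation}\label{inv}
\begin{gathered}
\zeta_i\ge U/2>0\quad(i\le k/2),\qquad \zeta_i\le-L/2<0\quad(i>k/2),\\
S\ge(1-6\kappa^{-2})^j\sigma z .
\end{gathered}
\end{equation}
Assume them for some $j\le\frac{\kappa^2}{14}\ln\frac1\vt$. It suffices to show that another update is made and that \eqref{inv} holds after it.

As $\kappa^2\ge64$, we have $1-6\kappa^{-2}\ge e^{-7/\kappa^2}$, so $S\ge\sqrt\vt\,\sigma z\ge2^{-8}\sqrt u$. Moreover,
$$u\le u/\sigma\le\sqrt\vt\,\sqrt u,\qquad D/\kappa=72\sqrt\vt\,\ln(1/\vt)\sqrt u .$$
Thus $u$, $u/\sigma$ and $D/\kappa$ are below any prescribed fraction of $S$ once $\vt$ is small enough. We use this freely below.

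By \eqref{inv}, $2S\le U+L\le4S$. Some $|\zeta_i+m|$ is at least $(U+L)/2$. Hence $|a_{j+1}|\ge S-30u\ge S/2\ge\epsilon$, and the update is made. For $j\ge1$ we have $|\zeta_{l_j}+m|\le|\xi_j|+\|\vde_j\|\le34u$, and for $j=0$ we have $m=u/4$. In both cases $-m\in[-L-34u,U+34u]$. Consequently
$$|m|\le5S,\qquad |a_{j+1}|\le U+L+64u\le5S .$$

The vector $\frac1k(\sigma\one_k,-\frac\lambda{1-\lambda}\vw)$ is orthogonal to all atoms and has norm at most $\sqrt2/\kappa$. Its inner product with $\vr^0$ has modulus at most $u$. By \eqref{D}, the mean $\bar\zeta$ of the $\zeta_i$ satisfies
$$|\bar\zeta|\le\lambda|m|+u+\sqrt2D/\kappa\le S/2 .$$
The means over the two halves are $S+\bar\zeta$ and $-(S-\bar\zeta)$. Therefore $U,L\ge S/2$.

Suppose $a_{j+1}>0$, the other case being symmetric, and let $l=l_{j+1}$. The selection rule gives $\zeta_l\ge U-60u>0$. Among the $\zeta_i$ the update changes only $\zeta_l$. It does not increase $\zeta_l$, since rounding is monotone, and it lowers it by at most
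$$\lambda|a_{j+1}|+4\sigma u\le6\lambda S\le3S/16 .$$
The new value is at least $U-S/4\ge U/2$, while $U$ does not grow. Also $S$ falls by at most $6\lambda S/k=6S/\kappa^2$. Thus \eqref{inv} holds for $j+1$.
\end{proof}

We now prove (iii), keeping the same atoms. Let $\tau'=\min\{\tau,1/\kappa\}$ and let $z'$ be the power of two with $\tau'/4<\sigma z'\le\tau'/2$. On the residual $(z'\one_{k/2},-z'\one_{k/2},\mathbf 0_6,1)$, whose norm lies in $[1,2]$, the iteration stops at once. Its error is $z'\sqrt k>\min\{1,\kappa\tau\}/4$. If $\tau>2^{-23}\sqrt u$ this suffices, because then
$$\min\{1,\kappa\tau\}\ge2^{-23}\sqrt\vt\ge2^{-23}\vt\ln(1/\vt).$$

If $\ts/48\le\tau\le2^{-23}\sqrt u$, consider also the input of Lemma~\ref{lem:log} with an entry $2^{13}$ appended to $\vr^0$. The atoms vanish in that position, so the entry affects the run only through $\epsilon=\tau\|\vr^0\|\in[2^{13}\tau,2^{14}\tau]$. This value is in the range of the lemma, which gives a relative error of at least a constant multiple of $\vt\ln(1/\vt)$. The worse of the two inputs proves (iii).\qed

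\section{Compensated SPMP}\label{sec:comp}
The terms $ju$ and $\vt\ln(1/\vt)$ both come from the subtraction in step (b). This suggests applying compensated summation \cite{Kah65} to that operation alone. Keeping the iterate as a sum of two vectors is also what makes iterative refinement effective in \cite{DENX}. Here no restarts are needed, and no assumption on $\kappa^2u$.

Store the residual as the unevaluated sum $\br=\vr_{\rm hi}+\vr_{\rm lo}$, starting from $\vr_{\rm hi}=\vr^0$ and $\vr_{\rm lo}=\mathbf 0$. Use $\vr_{\rm hi}$ in step (a), both for the inner products and as the output, and replace (b) by the following.
\begin{itemize}
\item[(b$'$)] Compute $\vg=\fl\big(\vr_{\rm lo}-\fl(a_j\bar\vd_{l_j})\big)$. With $\mathbf t$ the exact sum $\vr_{\rm hi}+\vg$, set $\vr_{\rm hi}\leftarrow\fl(\mathbf t)$ and $\vr_{\rm lo}\leftarrow\mathbf t-\fl(\mathbf t)$.
\end{itemize}
The last two vectors are obtained exactly by six floating point additions per entry \cite[Sec.~4.2.2]{Knu}. The extra cost is thus one stored vector and $6N$ additions per iteration.

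\begin{theorem}\label{th:comp}
For the compensated iteration, Theorem~\ref{th:acc} holds with $\theta_j=(N+12)u\sqrt j$. For every input and every $\tau\ge32\nu$, the iteration stops after at most $J_\star$ updates, and
$$\|\vr_{\rm hi}-\vr^\star\|\le1.2\,\kappa\tau\|\vr^0\| .$$
In particular, $\tau=32\nu$ gives a relative error of at most $39(N+11)\kappa u$.
\end{theorem}
\begin{proof}
At every step $\vr_{\rm hi}=\fl(\br)$, so $\|\vr_{\rm lo}\|\le u\|\br\|$. By the proof of Lemma~\ref{lem:model}, the inner products have error at most
$$\big((N+1+Nu)(1+u)+1\big)u\|\br\|\le\eta\|\br\| .$$
The error of the update is $\vde_j=\vg-(\vr_{\rm lo}-a_j\vd_{l_j})$, whose norm is at most $u\|\vr_{\rm lo}\|+4u|a_j|$. Hence \eqref{m1} and \eqref{m2} hold with $\mu=u^2$. The first claim follows because $u^2j\le u\sqrt j$ when $u\sqrt j\le1$.

For $\mu=u^2$ we have $\ts=\nu$, so Theorem~\ref{th:stop} applies. By \eqref{final} and \eqref{Jb}, the relative error of $\vr_{\rm hi}$ is at most $1.1\kappa\tau+6u^2\kappa/\tau+2u$. This is below $1.2\kappa\tau$, since $\tau\ge384u$.
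\end{proof}

\section{Conclusions}\label{sec:con}
The worst-case rounding error of $j$ self projection steps was shown to be of order $(j+N\sqrt j)u$. The threshold for the stopping tolerance and the attainable accuracy \eqref{best} were also determined up to absolute constants, which were not optimized. The unmodified iteration can lose accuracy in proportion to $\kappa^2u\ln(1/(\kappa^2u))$. Compensating one subtraction makes the error linear in $\kappa u$, as it is for backward stable direct methods, at the price of one more vector.

As in \cite{RRS}, the analysis concerns the residual in one call of the projection step, with arbitrary atoms and initial residual. It is not claimed that the examples arise from the outer selection loop of SPMP. The lower bounds involving $N$ refer to left-to-right summation, and a more accurate inner product would reduce $\eta$ and $\nu$ in the upper bounds.

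\end{document}
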